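# On Approximately Reoptimizing Multi-Class Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trained classifier can be adapted to new costs or class frequencies by multiplying its confidence in each class by a weight. Choosing the best weights is NP-hard, and the known polynomial-time guarantees are roughly linear in the number of classes $n$. We give a randomized polynomial-time algorithm whose weight vector costs at most $2^{O(\sqrt{\log n\log\log n})}$ times the optimum. The guarantee holds for every data set, under any cost model in which the different errors on a given class cost within a constant factor of each other. Without this condition, such a guarantee is NP-hard to achieve. The algorithm approximates the more general problem of deleting a cheapest set of arcs to destroy all negative cycles of a digraph, with a ratio independent of the arc weights. It therefore also gives subpolynomial approximations for length-bounded cut, DAG edge deletion and the deadline time-cost tradeoff problem.

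**Keywords:** classifier reoptimization, multi-class classification, approximation algorithms, difference constraints.

## 1 Introduction

This paper asks how close an efficient algorithm can come to the best reweighting of a classifier. We are given $m$ examples with labels $y_i\in\{1,\dots,n\}$, rational confidences $f_{ij}\ge 0$, and a nonnegative cost matrix $c$ with zero diagonal. The problem Reweight asks for nonnegative weights $w_1,\dots,w_n$ minimizing

$$\sum_{i=1}^m c\Big(y_i,\ \operatorname*{argmax}_{1\le j\le n}\,w_jf_{ij}\Big).\tag{1}$$

A tie is resolved in the most expensive way. An example is thus *correct* only when its label is the unique maximizer.

For two classes, one pass along the ROC curve minimizes (1). Deng et al. (2006) proved that the general problem is NP-hard. They also gave an exact algorithm with running time $m^{O(n^2)}$, and compared several heuristics experimentally. This leaves open whether an efficient method can be guaranteed to work well when there are many classes.

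To state our answer, define the *spread* of $c$ as the least $\lambda\ge1$ such that $c(y,j)\le\lambda\,c(y,j')$ whenever $j,j'\ne y$. Classification error has spread 1. So does classification error after an arbitrary change of class frequencies, which only rescales the rows of $c$. The matrices in the experiments of Deng et al. have spread at most 10. We approximate (1) in polynomial time within a factor

$$\lambda\cdot 2^{O(\sqrt{\log n\log\log n})}.$$

The second factor grows more slowly than every positive power of $n$. The output is an ordinary weight vector, and nothing is assumed about margins or calibration.

The algorithm solves a linear program describing a random vector of log-weights, of which only small marginals are required to exist. Each constraint is violated rarely, but possibly by a large amount. Taking expectations therefore violates many constraints slightly, and (1) charges in full for each. Our main task is to gather these small violations into a few large ones. We do so by a recursion in which rare, large jumps are handled in a few thin layers of the instance, and frequent, small jumps in many layers. The same linear program serves every depth of this recursion.

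Section 2 reviews earlier work, and Section 3 gives limits on approximability. Section 4 reduces Reweight to a graph problem. Section 5 develops the rounding procedure, Section 6 assembles the algorithm, and Section 7 concludes.

## 2 Related Work

Lachiche and Flach (2003) formulated (1) and chose the weights one class at a time. O'Brien and Gray (2005) greedily adjusted a whole matrix of parameters. Deng et al. (2006) added mathematical programming, genetic and tree-based heuristics. None of these heuristics comes with an approximation ratio. For classification error, a factor of $n$ follows by repeatedly discarding a minimal inconsistent set of examples, as in the treatment of general linear systems by Amaldi and Kann (1998). We know of no substantially better published guarantee.

The underlying graph problem is to destroy all negative cycles. Bérczi et al. (2022) studied its parameterized complexity. When every arc is negative, it is the feedback arc set problem, which has an $O(\log n\log\log n)$-approximation (Seymour, 1995; Even et al., 1998). Published ratios for other special cases are much larger. Baier et al. (2010) obtained $O(n^{2/3})$ for length-bounded edge cut, matching the integrality gap of their relaxation, and Lee (2016) asked for better algorithms. Daboul et al. (2020) obtained $d/2$ for time-cost tradeoff instances of depth $d$. Kalantarzadeh et al. (2025) obtained $0.549(k+1)$ for destroying all $k$-arc paths in a DAG.

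We use several established tools. Our relaxation is a fixed level of the hierarchy of Sherali and Adams (1990), used in the round-or-cut manner of Carr et al. (2000). The random shifts in Lemma 2 follow Miller et al. (2013). Measuring progress by the minimum cycle mean follows Goldberg and Tarjan (1989). The carving step uses the region growing of Leighton and Rao (1999), repeated under deletions as in Bernstein et al. (2020). The sampling in Section 4 is sensitivity sampling (Langberg & Schulman, 2010). The new ingredients are Lemmas 3 and 4 and the median argument of Section 6.2.

## 3 Hardness

Two short reductions show what kind of guarantee is possible. The second starts from the following problem.

**Definition 1.** Problem **MMSA₃**

Given: an AND of clauses, each an OR of terms, each term an AND of unnegated variables.

Find: a satisfying assignment with the fewest true variables.

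For every $\epsilon>0$, it is NP-hard to approximate MMSA₃ within $2^{\log^{1-\epsilon}M}$ on formulas of size $M$ (Dinur & Safra, 2004). It is also NP-hard to approximate unweighted directed feedback vertex set within any constant (OpenAI, 2026).

**Theorem 1.** *Under uniform costs,* Reweight *is* NP*-hard to approximate within any constant. If the spread may be polynomial in $n$, it is* NP*-hard to approximate within $2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$.*

*Proof.* Given a loopless digraph, create one class and one example for each vertex $v$. The example has label $v$, confidence 1 in $v$ and its out-neighbors, and confidence 0 elsewhere. A set of examples can be made correct exactly when its vertices induce an acyclic graph. This proves the first claim.

Now take a formula with $A$ clauses and $B-2$ variables. Create a class 0 and a class for each variable, term and clause. There are three kinds of examples, and all unlisted confidences are zero.

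A. For each variable $i$, an example has label 0 and confidence 1 in classes 0 and $i$. Every error on label 0 costs 1.

B. For each variable $i$ in a term $T$, an example has label $i$ and confidence 1 in $i$ and $T$. Every error on label $i$ costs $B$.

C. For each clause $a$, an example has label $a$ and confidence 1 in class 0 and in the terms of $a$. Predicting one of those terms costs $1/A$, and every other error costs $B$.

Suppose that a satisfying assignment has $k\ge1$ true variables. Give weights $5,4,3,2,1$ to true variables, true terms, class 0, false variables and false terms, respectively. The total cost is $k+1$.

Conversely, suppose that a weight vector costs less than $B$. By C, every clause has a term $T$ with $w_T>w_0$. By B, every variable $i$ of that term has $w_i>w_0$. The variables with $w_i>w_0$ therefore satisfy the formula, and by A each contributes 1 to the cost. If the vector costs at least $B$, use the all-true assignment. In either case the number of true variables is at most the cost, so approximation ratios transfer within a factor of 2. □

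## 4 From Classifiers to Negative Cycles

**Definition 2.** Problem **NegCycle**

Given: a loopless digraph $G=(V,E)$, possibly with parallel arcs, with rational weights $a_e$ and prices $p_e\ge0$.

Find: a set of arcs of minimum total price whose deletion leaves no cycle of negative weight.

Recall that a digraph has no negative cycle exactly when it has a *potential*, that is, a vector $b$ with $b_v-b_u\le a_e$ for each arc $e=(u,v)$.

**Lemma 1.** *Suppose that* NegCycle *has a polynomial-time $\Gamma(N)$-approximation on graphs with at most $N$ vertices and arcs. Then* Reweight *has a randomized polynomial-time $3\lambda\Gamma(n^{O(1)})$-approximation.*

*Proof.* Charge $c_y=\min_{j\ne y}c(y,j)$ for every error on label $y$. This changes the objective by a factor of at most $\lambda$. Discard the examples with $f_{iy_i}=0$, which are never correct. Correctness is an open condition, so we may take all weights to be positive.

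We first reduce the number of examples. For each pair $y\ne j$, list the examples of class $y$ in decreasing order of $f_{ij}/f_{iy}$. Those on which $j$ ties or beats $y$ form a prefix of this list. Hence class $y$ has at most $(m+1)^{n-1}$ possible error sets. Let $r_i$ be the earliest position of example $i$ in any list. Every error set containing $i$ has at least $r_i$ members.

Keep example $i$ independently with probability $\min(1,\beta/r_i)$, and divide its cost by that probability. In an error set of size $S$, each random term of the resulting estimate of $S$ is at most $S/\beta$. By Bernstein's inequality, the estimate lies in $[S/2,3S/2]$ except with probability $2e^{-\beta/12}$. With $\beta=O(n\log(m+1))$, all the estimates are this accurate with probability at least $0.9$. Since $\sum_i1/r_i\le n^2(1+\ln m)$, the sample has $O(n^3\log^2(m+1))$ members with probability at least $0.9$. Optimizing on the sample loses a factor of 3.

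For the sample, create a vertex for each class and each example. Example $i$ contributes an arc $y_i\to i$ of weight 0. It also contributes an arc $i\to j$ of weight $\ln(f_{iy_i}/f_{ij})$ for each $j\ne y_i$ with $f_{ij}>0$. The price of each of these arcs is the cost of the example.

If a set of examples can be made correct, every cycle formed by their arcs has positive weight. A positive weight of a simple cycle is the logarithm of a rational of polynomial bit length, so it is at least some $\eta=2^{-\mathrm{poly}}$. Replace each logarithm by a rational that is smaller by between $\eta/(2n)$ and $\eta/n$. Deleting $y_i\to i$ for each incorrect example then gives a feasible solution of NegCycle.

Conversely, take a potential $b$ for the graph left by any feasible solution, and let $w_j$ be a sufficiently accurate rational approximation of $e^{b_j}$. Every example with no deleted arc is correct.

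If $\log m\le n^3$, the graph has size $n^{O(1)}$ and we apply the assumed algorithm. Otherwise we solve the sample exactly, by trying every choice of prefixes to give up and testing the rest for negative cycles. There are $(\log m)^{O(n^2)}\le m^{O(1)}$ choices. □

The usual covering relaxation of NegCycle is too weak for our purpose. Take a path of $2h$ links, each consisting of a unit-price arc of weight 0 and a parallel undeletable arc of weight 1. Close it with an undeletable arc of weight $-h$. Deleting a $1/h$ fraction of each cheap arc covers all negative cycles at price 2, whereas a real solution costs $h$.

## 5 Rounding Local Distributions

Let $N$ be at least $|V|$, $|E|$ and a sufficiently large constant. Set

$$L=\lceil\log_2N\rceil+1,\qquad Q=2^{\lceil\sqrt{L\log_2L}\rceil},\qquad \rho=\frac1{QL^4}.$$

Call a quantity *mild* if it is at most $2^{O(\sqrt{\log N\log\log N})}$. Both $Q$ and $L^{O(\log_QN)}$ are mild. For a walk $P$ from $u$ to $v$, write $\Delta_Pg=g(v)-g(u)$.

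### 5.1 Distances

A *local distribution of order $q$* specifies a finitely supported joint distribution of real variables $(\xi_v)_{v\in S}$ for each set $S$ of at most $q$ vertices. These distributions must agree on common subsets. They need not extend to all of $V$.

Throughout this section, fix a local distribution of order 3, lengths $\ell_e\ge0$, and numbers $x_e$ such that

$$\Pr[\xi_v-\xi_u>\ell_e]\le x_e\quad\text{for every arc }e=(u,v).\tag{2}$$

The *volume* of a subgraph is $\operatorname{vol}(H)=\sum_{e\in H}p_ex_e$. Each argument about $\xi$ in this section involves at most three vertices at a time.

For a nonnegative random variable $X$ and a real $k\ge1$, define

$$\|X\|_k=\int_0^\infty\min\{1,k\Pr[X>\sigma]\}\,d\sigma=\max\{\mathbb E[WX]:0\le W\le k,\ \mathbb EW\le1\}.$$

This is the familiar conditional value at risk. The maximum is attained by concentrating $W$ on the largest values of $X$. The second expression shows that $\|\cdot\|_k$ is monotone and subadditive.

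Let $\psi(z)=\min\{1,\max\{0,z\}\}$, and for $t>0$ put

$$D_{k,t}(u,v)=\Big\|\psi\Big(\frac{\xi_v-\xi_u}{t}\Big)\Big\|_k=\frac1t\int_0^t\min\{1,k\Pr[\xi_v-\xi_u>\sigma]\}\,d\sigma .$$

Since $\psi$ is subadditive, $D_{k,t}$ satisfies the directed triangle inequality. It takes values in $[0,1]$ and vanishes when $u=v$. On an arc $e=(u,v)$, (2) gives

$$D_{k,t}(u,v)\le \ell_e/t+kx_e.\tag{3}$$

A function $g$ is *$D$-Lipschitz* on a vertex set if $g(v)-g(u)\le D(u,v)$ for all $u,v$ in that set.

### 5.2 Regions

The first step replaces an arbitrary Lipschitz function by distances from nearby centers. This lets the recursion forget how the function was obtained.

**Lemma 2.** *Let $D=D_{k,t}$, let $g$ be $D$-Lipschitz on $U\subseteq V$, and let $\pi>0$. We can sample regions $U_z\subseteq U$, one for each $z\in U$, with the following properties.*

*(a) Each vertex lies in at most 5 regions in expectation.*

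*(b) If $v\in U_z$, then $D(z,v)\le 2D(z,v)+g(z)-g(v)\le(L+1)\pi$.*

*(c) Every walk $P$ in $U$ splits into consecutive pieces $P_0,\dots,P_h$ with centers $z_0,\dots,z_h$. The last piece lies in its center's region. Every other piece is a walk in its center's region followed by one arc. Moreover,*

$$\Delta_Pg+h\pi\le L\pi+2\sum_{i=0}^h\Delta_{P_i}D(z_i,\cdot).\tag{4}$$

*Proof.* Draw independent shifts $\theta_z\in\{0,\dots,L\}$, with $\Pr[\theta_z=j]$ proportional to $2^{-j}$. Set

$$\phi_z(v)=g(z)+2D(z,v)-\pi\theta_z,\qquad \phi=\min_z\phi_z,\qquad U_z=\{v:\phi_z(v)\le\phi(v)+\pi\}.$$

The Lipschitz condition and the choice $z=v$ give $g-L\pi\le\phi\le g$. The first inequality of (b) is the Lipschitz condition, and the second follows from $\phi_z(v)\le g(v)+\pi$.

For (a), fix $v$ and all shifts but $\theta_z$. If a value $j\le L-2$ puts $v$ in $U_z$, then the value $j+2$ makes $z$ the unique minimizer at $v$. Also $\Pr[\theta_z\ge L-1]\le1/N$. Hence

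$$\Pr[v\in U_z]\le4\Pr[z\text{ is the unique minimizer at }v]+1/N,$$

and we sum over $z$.

For (c), start each piece by choosing a center $z$ that minimizes $\phi_z$ at the current vertex. End the piece at the first vertex outside $U_z$, or at the end of $P$ if there is none. Along the piece, $\phi$ increases by at most twice the increase of $D(z,\cdot)$. If the piece leaves $U_z$, this bound improves by $\pi$. Summing and using $\Delta_Pg\le\Delta_P\phi+L\pi$ gives (4). □

### 5.3 Making Walks Long

We now delete arcs so that a Lipschitz function can rise appreciably only along long walks.

**Lemma 3.** *There are numbers $\alpha$ and $\gamma\le1$, with $\alpha$ and $1/\gamma$ mild, for which the following holds. Given a subgraph $H$ and a $D_{k,t}$-Lipschitz function $g$ on its vertices, we can delete arcs of expected price at most $\alpha k\operatorname{vol}(H)$ so that every remaining walk $P$ in $H$ satisfies*

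$$\Delta_Pg\le\rho+\frac{\ell(P)}{\gamma t}.\tag{5}$$

*The expected running time is polynomial.*

*Proof.* Put $\pi=\rho/(L+1)$. Let $J$ be the least integer with $2^{-J}\le\pi/8$, and put $\kappa=2^{-J}\pi/8$. Then $J\le L$ and $1\le2^J/Q\le32L^5$. Define

$$\alpha_0=0,\qquad\alpha_d=1/\kappa+165L^6\alpha_{d-1},\qquad\gamma_d=\kappa\,(Q2^{-J})^d.$$

We prove the following by induction on $d$, for all $k$, $t$ and $g$ at once.

> If $H$ has fewer than $Q^d$ arcs, then expected price $\alpha_dk\operatorname{vol}(H)$ suffices to ensure $\Delta_Pg\le\rho$ for every remaining walk of length at most $\gamma_dt$.

Taking $d=\lfloor\log_QN\rfloor+1$ proves the lemma, since longer walks satisfy (5) by $\Delta_Pg\le1$. The case $d=0$ is trivial. For $d\ge1$, call a walk *short* if its length is at most $\gamma_dt$, and write $D=D_{k,t}$.

First delete every arc with $kx_e>\kappa$, at price at most $k\operatorname{vol}(H)/\kappa$. Each arc of a remaining short walk now satisfies

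$$\ell_e/t+kx_e\le2\kappa.\tag{6}$$

Apply Lemma 2. It suffices to ensure that $D(z,\cdot)$ rises by at most $\pi/4$ along each short walk inside $U_z$. Indeed, one more arc adds at most $2\kappa\le\pi/4$ by (3) and (6), so (4) then gives $\Delta_Pg\le(L+1)\pi=\rho$.

*Splitting by jump size.* Fix $z$, and write $F_v(\sigma)=\Pr[\xi_v-\xi_z>\sigma]$. Let $s_0=2^{-J}t$. For each of the $J$ values $s=s_0,2s_0,\dots,t/2$, define

$$k_s=k\max\Big\{1,\frac{s}{\rho t}\Big\},\qquad g_s(v)=\Big\|\psi\Big(\frac{\xi_v-\xi_z-s}{s}\Big)\Big\|_{k_s}=\frac1s\int_s^{2s}\min\{1,k_sF_v(\sigma)\}\,d\sigma.$$

The function $g_s$ takes values in $[0,1]$, and it is $D_{k_s,s}$-Lipschitz by subadditivity. Since $s_0\le\rho t$, we have $k_s\le ks/s_0\le2^Jk$. By (3) and (6), $g_s$ rises by at most $2^{J+1}\kappa<\rho$ along each arc of a short walk.

For $v\in U_z$ we claim that

$$D(z,v)=\frac1t\int_0^{s_0}\min\{1,kF_v(\sigma)\}\,d\sigma+\sum_s\min\{s/t,\rho\}\,g_s(v).\tag{7}$$

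Consider the part of the integral defining $D(z,v)$ over $[s,2s]$. If $s\le\rho t$, it is $(s/t)g_s(v)$ by definition. Suppose that $s>\rho t$. Lemma 2(b) gives $D(z,v)\le\rho$, and $F_v$ is nonincreasing, so $kF_v(\sigma)\le\rho t/s<1$ for $\sigma\ge s$. Thus neither $kF_v$ nor $k_sF_v$ exceeds 1 on $[s,2s]$, and the part equals $\rho g_s(v)$. This proves (7).

The first term of (7) lies in $[0,\pi/8]$, and $L\rho\cdot18/L^4\le\pi/8$. It is therefore enough to stop each $g_s$ from rising by more than $18/L^4$ along a short walk in $U_z$.

*Choosing layers.* Divide the range of $g_s$ into consecutive open intervals of width $3\rho$. A *layer* is the subgraph of $H[U_z]$ induced by the vertices whose values lie in one interval. Group the intervals into *windows* of $3Q$ consecutive intervals. Each window has width $9/L^4$.

Among the layers of a window, fewer than $Q$ contain more than a $1/Q$ share of their arcs, and fewer than $Q$ contain more than a $1/Q$ share of their volume. From the others choose

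$$j_s=\lceil Qs_0/s\rceil\le Q$$

layers. Each has fewer than $Q^{d-1}$ arcs. Apply the induction hypothesis to each chosen layer, with the function $g_s$ and parameters $(k_s,s)$.

Suppose that $g_s$ rises by more than $18/L^4$ along a remaining short walk in $U_z$. The walk then crosses an entire window. For a chosen interval $(a,a+3\rho)$ of this window, take the first vertex of value at least $a+3\rho$, and the last earlier vertex of value at most $a$. The vertices strictly between them form a walk in the layer. Each arc adds less than $\rho$, so $g_s$ rises by more than $\rho$ along this walk. By induction its length exceeds $\gamma_{d-1}s$. These subwalks are disjoint for different layers, so the whole walk has length greater than

$$j_s\gamma_{d-1}s\ge Qs_0\gamma_{d-1}=\gamma_dt.$$

This contradicts shortness.

*Price.* For fixed $z$ and $s$, the recursive calls have expected price at most $\alpha_{d-1}k_s(j_s/Q)\operatorname{vol}(H[U_z])$. Larger jumps need a larger $k_s$ but fewer layers, and the two effects nearly cancel:

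$$k_s\frac{j_s}{Q}\le k\frac{s}{s_0}\Big(\frac{s_0}{s}+\frac1Q\Big)\le33L^5k.$$

Summing over the at most $L$ values of $s$ and using Lemma 2(a) gives the recurrence for $\alpha_d$.

Finally, the expected total number of arcs in the recursive calls grows by a factor of at most $5L$ per level. Isolated vertices and empty calls are discarded, so the expected running time is polynomial. □

### 5.4 Making Cycles Long

Now suppose that we are given real numbers $b_e$, of either sign, with

$$\Pr[\xi_v-\xi_u>b_e]\le x_e\quad\text{for every arc }e=(u,v).$$

Then (2) holds with $\ell_e=\max\{b_e,0\}$. Call an arc *steep* if $b_e\le-1$, and let $\nu(P)$ count the steep arcs of a walk, with multiplicity. A cycle of nonnegative $b$-weight has $\nu\le\ell$. We obtain an approximate form of this inequality on all cycles.

**Lemma 4.** *Suppose that $|\xi_v|\le4N$ for all $v$. There are mild numbers $\alpha'$ and $K\ge1$ such that, in expected polynomial time, we can delete arcs of price at most $\alpha'\operatorname{vol}(G)$ so that every remaining cycle $C$ has $\nu(C)\le K\ell(C)$.*

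*Proof.* Delete the arcs with $x_e>\rho$. Put $\tau_i=8N/Q^i$ and $\epsilon_i=32i(L+1)/L^4$. Let $d$ be the least integer with $\tau_d<1/2$. Then $d=O(\log_QN)$ and $\epsilon_d\le1/4$.

A *cluster of level $i$* is a subgraph $H$ with an anchor $o\in V$ such that

$$\Pr[\,|\xi_v-\xi_o|>\tau_i]\le\epsilon_i\quad\text{for all vertices }v\text{ of }H.$$

The whole graph is a cluster of level 0. A cluster of level $d$ has no steep arc. Indeed, its arcs satisfy $|\xi_v-\xi_u|<1$ with probability at least $1/2$, so a steep one would have $x_e\ge1/2$.

Given a cluster of level $i<d$, put

$$t=4\tau_i,\qquad D=D_{1,t},\qquad Y_v=\psi\Big(\frac12+\frac{\xi_v-\xi_o}{t}\Big),\qquad g(v)=\mathbb EY_v.$$

We have $\mathbb E(Y_v-Y_u)^+\le D(u,v)$, so $g$ is $D$-Lipschitz. Apply Lemma 2 with $\pi=8\rho$. For $v\in U_z$, part (b) gives

$$\mathbb E|Y_v-Y_z|=2\,\mathbb E(Y_v-Y_z)^++g(z)-g(v)\le8(L+1)\rho.$$

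If $|\xi_z-\xi_o|\le\tau_i$, then $Y_z\in[1/4,3/4]$. In that event, $|\xi_v-\xi_z|>\tau_{i+1}$ implies $|Y_v-Y_z|\ge1/(4Q)$. Markov's inequality now gives

$$\Pr[\,|\xi_v-\xi_z|>\tau_{i+1}]\le\epsilon_i+32(L+1)Q\rho=\epsilon_{i+1}.$$

Thus $H[U_z]$, with anchor $z$, is a cluster of level $i+1$. Apply Lemma 3 to it with the function $D(z,\cdot)$, and also process it recursively.

The clusters of level $i$ have expected total volume at most $5^i\operatorname{vol}(G)$. The expected price is therefore a mild multiple of $\operatorname{vol}(G)$, and the expected running time is polynomial. Repeating until the price is at most twice its expected bound gives $\alpha'$.

It remains to count steep arcs. Set $A_d=0$ and $A_i=1/\rho+L^4A_{i+1}$. We claim that every remaining walk in one of our clusters of level $i$ satisfies

$$\nu(P)\le A_i\big(\tau_i+\ell(P)/\gamma\big).\tag{8}$$

This holds for $i=d$. For $i<d$, split $P$ as in Lemma 2(c). By (3) and (5), the distance from the center rises by at most $2\rho+\ell(P_j)/(\gamma t)$ along piece $P_j$. Since $\Delta_Pg\ge-1$, inequality (4) gives

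$$-1+8\rho h\le8L\rho+4\rho(h+1)+\frac{2\ell(P)}{\gamma t}.$$

Using $8(L+1)\rho\le1$, we obtain

$$h+1\le\frac{\tau_i+\ell(P)/\gamma}{2\rho\tau_i}.$$

Apart from $h$ connecting arcs, $P$ consists of $h+1$ walks in clusters of level $i+1$. By induction, and since $\tau_i\ge1/2$,

$$\nu(P)\le h+A_{i+1}\Big((h+1)\tau_{i+1}+\frac{\ell(P)}\gamma\Big)\le\Big(\frac1\rho+A_{i+1}\Big(\frac{L^4}2+1\Big)\Big)\Big(\tau_i+\frac{\ell(P)}\gamma\Big).$$

This proves (8). Apply it at level 0 to a walk that goes around $C$ arbitrarily many times. We obtain $\nu(C)\le K\ell(C)$ with $K=A_0/\gamma$, which is mild. □

## 6 The Approximation Algorithm

One application of Lemma 4 moves the minimum cycle mean slightly toward zero. We repeat this until no negative cycle remains. To keep the total price small, all repetitions use a single vector $x$, and each arc is charged substantially in only a few of them.

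### 6.1 The Procedure

Fix $x\in[0,2]^E$, and delete the arcs with $x_e>1/2$ at price at most $2\operatorname{vol}(G)$. Then run Algorithm 1 on the remaining graph. Balls are taken in the current graph $H$, with the numbers $x_e$ as arc lengths. Let $\delta=1/(100N)$, and let $q=O(\log N)$ be an odd integer with $q\cdot0.8^{(q-1)/2}\le1/N$.

> **Algorithm 1: Repair**
>
> Input: a subgraph $H$, initially with $n_0$ vertices. Repeat the following round.
>
> 1. While some out-ball or in-ball of radius $1/40$ has at most $n_0/2$ vertices, choose a concentric ball $B$ inside it, as in Section 6.2. Delete the arcs leaving $B$ (entering $B$, for an in-ball). Call Repair on $H[B]$, and remove $B$ from $H$.
> 2. If $H$ has no negative cycle, return.
> 3. Let $-\mu$ be the minimum cycle mean. Shift the weights by a potential and multiply them by $4/\mu$, obtaining weights $a'_e\ge-4$. Remove from $H$, without paying for them, all arcs with $a'_e\ge4N$.
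> 4. Round each $a'_e$ up to a multiple $\hat a_e$ of $\delta$. Find a local distribution $\xi$ of order 4, with values in $\{0,\delta,\dots,4N\}$, such that $\Pr[\xi_v-\xi_u>\hat a_e]\le x_e$ on every arc of $H$. If there is none, abort the whole run.
> 5. For each vertex $o$, let $\xi^o$ be the coordinatewise median of $q$ independent copies of $(\xi_v-\xi_o)_v$. Put $x^o_e=\Pr[\xi^o_v-\xi^o_u>a'_e+1]$.
> 6. Choose $o$ minimizing $\sum_{e\in H}p_ex^o_e$. Delete the arcs given by Lemma 4 for $\xi^o$, $x^o$ and $b_e=a'_e+1$.

Step 3 takes polynomial time (Karp, 1978), and Step 4 is a linear program of size $N^{O(1)}$. Each $\xi^o$ is a local distribution of order 3. Its marginals can be computed in polynomial time, because each value of a joint distribution function of three medians is a multinomial sum over eight cells.

Assume for now that the run does not abort. No remaining cycle crosses the boundary of a ball carved in Step 1. No arc removed in Step 3 lies on a negative simple cycle of $H$. Hence, if the run terminates, the deleted arcs meet every negative cycle of $G$.

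In Step 6, a steep arc has $a'_e+4\ge0=\ell_e$. Every other arc has $a'_e>-2$, and therefore $a'_e+4\ge\ell_e+2$. Each cycle $C$ that survives this step satisfies

$$\sum_{e\in C}(a'_e+4)\ge\ell(C)+2\big(|C|-\nu(C)\big)\ge|C|/K.$$

The values of $\mu$ in successive rounds of one call thus obey

$$\mu_{r+1}\le\Big(1-\frac1{4K}\Big)\mu_r.\tag{9}$$

In particular, Step 6 always deletes an arc, so a call executes it at most $N$ times. The recursion has depth at most $L$, and calls at the same depth are vertex-disjoint. The run therefore terminates in expected polynomial time.

### 6.2 The Price

Consider one call, and let $\omega$ be the volume of its input. We bound the price paid in this call, excluding its recursive calls.

*Step 1.* Give each vertex a mass equal to $\omega/n_0$ plus the volume of its incident arcs in the input. The total mass is $3\omega$. Let $B_i$ be the concentric ball of radius $i/(40(L+1))$. Since $2^{L+1}>3n_0$, some $i\le L$ has $\operatorname{mass}(B_{i+1})\le2\operatorname{mass}(B_i)$.

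A uniformly random radius between these two radii cuts only arcs incident to $B_{i+1}$. It cuts each with probability at most $40(L+1)x_e$. The best such radius therefore gives a ball $B$ whose cut has price at most $80(L+1)\operatorname{mass}(B)$, and this is the ball we carve. The carved balls are disjoint, so Step 1 costs $O(L)\,\omega$ in total.

*Step 6.* Let $H_r$ be the graph after Step 1 of round $r$, taken to be empty if the call has already returned. Every out-ball of radius $1/40$ in $H_r$ meets every in-ball of that radius. Thus any ordered pair of its vertices is joined by a path of $x$-length at most $1/20$.

Choose a mild integer $T$ with $(1-1/(4K))^{T-1}\le1/(80N^2)$, and consider round $r$. The median is monotone and commutes with translation. It can violate the bound on an arc only if one of the copies does, so

$$x^o_e\le qx_e\quad\text{for all }o\text{ and }e.\tag{10}$$

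We claim a much stronger bound on the part of the graph that survives $T$ more rounds:

$$x^o_e\le x_e/N\quad\text{whenever }o\text{ and }e\text{ belong to }H_{r+T}.\tag{11}$$

For a vertex $v$ of $H_{r+T}$, take simple paths $P$ from $o$ to $v$ and $P'$ from $v$ to $o$ in that graph, each of $x$-length at most $1/20$. All their arcs survived Step 3 of round $r+T-1$. Potentials do not affect closed walks, so the original weight of $P$ followed by $P'$ is at most $2N^2\mu_{r+T-1}$. By (9), its weight in the units of round $r$ is at most $0.1$. Rounding up adds at most $0.02$, so the interval

$$I_v=[-\hat a(P'),\ \hat a(P)]$$

has length at most $0.12$.

Induction along $P$, using three vertices at a time, gives $\Pr[\xi_v-\xi_o>\hat a(P)]\le1/20$. The same argument applies to $P'$. Hence $\xi_v-\xi_o\in I_v$ with probability at least $0.9$.

Let $e=(u,v)$ be an arc of $H_{r+T}$. Call an outcome *typical* if $\xi_u-\xi_o\in I_u$ and $\xi_v-\xi_o\in I_v$. Typical outcomes have probability at least $0.8$, and $x_e\le1/2$, so one of them satisfies $\xi_v-\xi_u\le\hat a_e$. Consequently every point of $I_v$ exceeds every point of $I_u$ by at most $\hat a_e+0.24\le a'_e+1$.

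The event defining $x^o_e$ thus requires one of the two medians to leave its interval, so at least $(q+1)/2$ copies must be atypical. It also requires some copy to have $\xi_v-\xi_u>\hat a_e$. At least half of the other $q-1$ copies are then atypical. By independence,

$$x^o_e\le qx_e\cdot2^{q-1}(0.2)^{(q-1)/2}=qx_e\cdot0.8^{(q-1)/2}\le x_e/N.$$

This proves (11).

The vertex chosen in Step 6 is at least as good as every vertex of $H_{r+T}$. By (10) and (11), round $r$ therefore pays at most

$$\alpha'\big(q(\operatorname{vol}(H_r)-\operatorname{vol}(H_{r+T}))+\omega/N\big).$$

If $H_{r+T}$ is empty, this follows from (10) alone. The sum over all rounds is at most $\alpha'(qT+1)\omega$.

Adding over the depths of the recursion, we find that a run which does not abort costs at most a mild multiple of $\sum_ep_ex_e$.

### 6.3 Finding the Vector $x$

Let $F^*$ be an optimal solution, with indicator vector $\mathbf 1_{F^*}$. Step 4 is feasible whenever $x\ge\mathbf 1_{F^*}$, whatever the current subgraph. To see this, note that $H-F^*$ has no negative cycle under $\hat a$. Shortest distances from an added source, joined to every vertex at weight 0, give a potential whose values are multiples of $\delta$ in $[-4N,0]$. Adding $4N$ gives a deterministic choice of $\xi$.

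When a run aborts, Farkas' lemma therefore supplies a linear inequality that the current $x$ violates and every $x'\ge\mathbf 1_{F^*}$ satisfies. Its bit length is polynomial, since $x$ appears only on the right-hand side of the program.

An optimum of zero is detected by deleting all arcs of price zero. Otherwise, try the polynomially many powers of two $B$ that could satisfy $p(F^*)\le B<2p(F^*)$. For each, run the ellipsoid method on

$$\Big\{x\in[0,2]^E:\ \sum_ep_ex_e\le2B\Big\},$$

using aborted runs as separating hyperplanes and stopping at the first successful run.

For the correct $B$, no hyperplane cuts off any point of the cube with lowest corner $\mathbf 1_{F^*}$ and side $\min\{1,B/\sum_ep_e\}$. The logarithm of the reciprocal of its volume is polynomial in the input size. Hence some run succeeds within polynomially many steps (Grötschel et al., 1988). We allow this many steps for each $B$ and return the cheapest solution found. This proves the following.

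**Theorem 2.** NegCycle *on graphs with at most $N$ vertices and arcs can be approximated within $2^{O(\sqrt{\log N\log\log N})}$ in expected polynomial time, for arbitrary rational weights and prices written in binary.*

Combining this with Lemma 1, and stopping any run that takes more than ten times its expected time bound, gives our main result.

**Theorem 3.** *There is a randomized algorithm for* Reweight *whose running time is bounded by a fixed polynomial in the input size. For $n\ge3$ classes and a cost matrix of spread $\lambda$, it returns, with probability at least $2/3$, a weight vector of cost at most*

$$\lambda\cdot2^{O(\sqrt{\log n\log\log n})}$$

*times the minimum of* (1).

### 6.4 Other Consequences

An arc can be made undeletable by pricing it above the approximation ratio times the total price of all deletable arcs. With this convention, three problems from Section 2 are instances of NegCycle.

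To destroy all $s$–$t$ paths shorter than $l$, use the lengths as weights and add an undeletable arc $t\to s$ of weight $-l$. An undirected edge becomes two arcs, which loses a factor of 2.

To destroy all $k$-arc paths in a DAG, give every arc weight $-1$. Add a vertex with undeletable arcs of weight 0 to every vertex, and of weight $k-1$ from every vertex.

In the deadline time-cost tradeoff problem, one may assume that each job either takes its full duration for free or takes no time at a price (Skutella, 1998). Represent a job by an arc with that price whose weight is minus the duration, in parallel with an undeletable arc of weight 0. Precedences become undeletable arcs of weight 0. Add a vertex with undeletable arcs of weight 0 to every start, and of weight equal to the deadline from every finish.

**Corollary 1.** *Length-bounded edge cut, DAG edge deletion and the deadline time-cost tradeoff problem can be approximated within $2^{O(\sqrt{\log N\log\log N})}$ in expected polynomial time on instances of size $N$.*

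## 7 Conclusions and Future Work

When the spread of the cost matrix is bounded, a classifier with any number of classes can be reweighted in polynomial time to within a factor $n^{o(1)}$ of the best operating point. Unless P = NP, Theorem 1 rules out a deterministic polynomial-time algorithm with a constant ratio, or with our ratio and no dependence on the spread. The same holds for randomized algorithms unless NP ⊆ BPP.

We have not determined the best possible ratio. Our analysis loses a polylogarithmic factor at each level of the recursions in Lemmas 3 and 4, and we do not know how to stop these losses from multiplying. The linear program is also far too large for practical use, and we report no experiments. A combinatorial implementation that could be compared with the existing heuristics would be valuable.
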